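# A Sharp Sample–Gain Law for Distributed SCAD Neurodynamics: Exact Trajectories and Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $N$ agents running primal–dual neurodynamics from a cold start solve the least-squares problem regularized by the smoothly clipped absolute deviation (SCAD) penalty. For an $s$-sparse signal in $\mathbb R^n$ with $s=o(n)$ and $m$ Gaussian measurements, the network trajectory is shown to follow an explicit scalar differential inclusion. The resulting sharp threshold for recovery in dimension-free time is
$$m^*=2\alpha_X\,s\,\max\Big\{\log\frac ns,\;N\log\frac{n}{s\Gamma}\Big\}.$$
Here $\Gamma$ is the ratio of the slow and fast time scales, and $\alpha_X\le1$ depends only on the law of the nonzero entries. A subpolynomial gain $\Gamma$ therefore gives no benefit from collaboration, whereas $\Gamma=(n/s)^{1-1/N}$ pools all the data. Above the threshold, with small regularization, noise and mollification, every agent converges to the unique global minimizer of the mollified objective. No warm start, continuation or outer search is needed. The mollification width has its own sharp threshold at $m/n$.

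## I. Introduction

Recovering an $s$-sparse vector in $\mathbb R^n$ by $\ell_1$ minimization takes $(2+o(1))s\log(n/s)$ Gaussian measurements when $s=o(n)$ [2]. The SCAD penalty [3] removes the bias of the $\ell_1$ norm, at the price of spurious local minima. When the measurements are scattered over a network, two questions arise together. The first is whether local dynamics can reach the global minimum. The second is how strongly the agents must be coupled before they profit from one another's data.

For the first question, local algorithms are known to succeed under restricted curvature conditions [4]–[7]. These are verified at sample sizes of order $s\log n$ with non-sharp constants. Replica and state-evolution calculations predict that nonconvex penalties beat $\ell_1$ when their shape is varied during message passing [8]–[10], and state evolution has been proved for discontinuous proximal maps [11]. For sublinear sparsity, Takeuchi [12] obtained the sharp threshold of Bayesian message passing, which is centralized and uses the signal prior. Exact limits of gradient flows are available when $m$ and $n$ are proportional [13].

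For the second question, Ji, Scutari, Sun and Honnappa [14] proved that the consensus-penalized Lasso attains the centralized rate when the consensus weight grows with the dimension. They supported the tightness of this scaling by experiments. Gradient tracking attains centralized rates up to constants on well-connected networks [15]. These works give sufficient conditions for convex penalties and do not locate the exchange rate between samples and coupling.

Li, Guo and Meng [1] recently proposed a two-time-scale neurodynamic network for a mollified SCAD objective, with six hyperparameters tuned by a particle swarm. Their goal is global optimality. Their convergence theorem, however, starts near the target equilibrium, and their swarm argument concerns the tuning criterion rather than the SCAD objective. This paper answers both questions for their network, unmodified and started at zero. Its contributions are the following.

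1. **Exact trajectory.** The high-dimensional network is reduced to a scalar inclusion (Theorem 1). The sample size, graph, time scales, damping and mollification enter through one number.
2. **Sharp sample–gain law.** Recovery in dimension-free time is possible above $m^*$ and impossible below it for every fixed SCAD shape (Theorem 2). The same argument proves that the estimator of [14] needs a polynomially large consensus weight when local data are insufficient (Corollary 1).
3. **Global optimality.** Above $m^*$, the agents converge exactly to the global minimizer (Theorem 3). For Gaussian amplitudes and full pooling, $m^*$ is about $21.4\%$ of the centralized $\ell_1$ requirement.

The constant $\alpha_X$ is built from a truncated second moment that also governs the state evolution in [12]. To our knowledge, the network law and the trajectory limit are new. The proofs adapt the quotient property of Gaussian matrices [16], comparison inequalities for gradient flows [17], heavy-ball Lyapunov functions [18], and restricted curvature [7], [19]. No convergence result of [1] is used.

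Section II states the model. Section III identifies the effective loss of the network, and Section IV derives the trajectory and the threshold. Section V proves global optimality. Section VI evaluates the threshold in examples, and Section VII closes the paper.

## II. Problem Description and Preliminaries

The problem is
$$\min_{v\in\mathbb R^n}F(v)=\tfrac12\|Av-b\|^2+P(v),\qquad P(v)=\sum_jp(v_j).\tag{1}$$
The function $p$ is even, $p(0)=0$, and $p'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$, where $\lambda>0$ and $a>2$. It equals $p_\infty=(a+1)\lambda^2/2$ for $|t|\ge a\lambda$. With $c_a=1/(a-1)<1$, the function $p(t)+c_at^2/2$ is convex.

Let $\rho$ be the probability density proportional to $\exp(1/(t^2-1))$ on $(-1,1)$, and put $\rho_\varepsilon(t)=\rho(t/\varepsilon)/\varepsilon$. As in [1], define $p_\varepsilon$ by $p_\varepsilon'=\rho_\varepsilon*p'$ and $p_\varepsilon(0)=0$. Write $F_\varepsilon$ for (1) with $p_\varepsilon$ in place of $p$.

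A fixed connected undirected graph with Laplacian $L$ links $N$ agents. Agent $i$ holds $m/N$ rows $(A_i,b_i)$ and a state $x_i\in\mathbb R^n$. Put $x=\operatorname{col}(x_1,\dots,x_N)$, $\mathcal A=\operatorname{diag}(A_1,\dots,A_N)$, and
$$f(x)=\tfrac12\|\mathcal Ax-b\|^2+\frac1N\sum_{i,j}p_\varepsilon(x_{ij}).$$
We also write $L$ for $L\otimes I_n$. The network of [1], with momentum $\mu$ and multiplier $\omega$, is
$$\epsilon_1\dot\mu=-\eta\mu-\nabla f(x)-L(\omega+x),\qquad \epsilon_2\dot x=\mu,\qquad \epsilon_1\dot\omega=L(\mu+x).\tag{2}$$
It is started at zero. We let $n\to\infty$ under the following conditions.

**(C1)** The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$, and $b=Ax^0+e$ with $e\sim\mathcal N(0,(\nu s/m)I)$ for a fixed $\nu\ge0$. The signal $x^0$ has support $S$ of size $s$. Its nonzero entries are i.i.d. copies of $X$, where $\mathbb EX^2<\infty$ and $\mathbb P(X=0)=0$. The objects $A,x^0,e$ are independent, and
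$$s\to\infty,\qquad\Lambda:=\log(n/s)\to\infty,\qquad m/(2s\Lambda)\to\alpha\in(0,\infty).$$

**(C2)** The parameters $\lambda,a$ are fixed, $\kappa:=\epsilon_2/\epsilon_1\to\infty$, and $\eta$ is bounded away from zero. The *gain* $\Gamma=\eta\epsilon_2/\epsilon_1$ satisfies $(\log\Gamma)/\Lambda\to\gamma\in[0,\infty]$.

**(C3)** We have $\varepsilon\to0$. The mollification is either *fine*, meaning $\varepsilon n/m\to0$, or *coarse*, meaning $\varepsilon n/m\to\infty$.

The results compare two numbers:
$$\beta=\begin{cases}\dfrac{\alpha}{\max\{1,N(1-\gamma)\}}&\text{(fine)},\\[2mm]0&\text{(coarse)},\end{cases}\qquad\quad\alpha_X=\sup_{t>0}\frac{\mathbb E[X^2;\,|X|\le t]}{t^2}\in(0,1].\tag{3}$$

Two classical facts are used.

**(F1)** [20] Consider a $k\times l$ matrix with $k\ge l$ and i.i.d. $\mathcal N(0,1/m)$ entries. With probability at least $1-2\exp(-mt^2/2)$, all its singular values lie within $\sqrt{l/m}+t$ of $\sqrt{k/m}$.

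**(F2)** [21, Ch. III] In a Hilbert space, let $\varphi$ be convex and continuous and let $G$ be Lipschitz. Then $\dot y\in-\partial\varphi(y)+G(y)$ has a unique locally Lipschitz solution from every initial point. The same holds for $G(t,y)$ uniformly Lipschitz in $y$ and locally Lipschitz in $t$.

Throughout, $\bar v=\mathbf 1_N\otimes v$, and $\operatorname{soft}_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$ acts entrywise. A subscript $J\subset\{1,\dots,n\}$ restricts every agent to the coordinates in $J$. The symbols $O$ and $o$ are meant in probability, and "whp" means with probability tending to one. Constants $C$ do not depend on $n$.

## III. SCAD Mollification and the Effective Loss of the Network

Define the convex function $\ell$ by $\ell'=\rho_\varepsilon*(\lambda\operatorname{sign})$ and $\ell(0)=0$. We first record the scalar estimates.

**Lemma 1.** *Let $\varepsilon\le\lambda/2$ and $c_1=\rho(3/4)/2$.*

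1. *$|p_\varepsilon-p|\le2\lambda\varepsilon$ and $tp_\varepsilon'(t)\ge0$. The function $\ell-p_\varepsilon$ vanishes on $[-\lambda/2,\lambda/2]$, and its second derivative lies in $[0,c_a]$.*
2. *$\ell(t)\le\min\{\lambda|t|,\lambda\rho(0)t^2/\varepsilon\}$, and $\xi t\le\ell(t)+\varepsilon\xi^2/(2\lambda)$ for $|\xi|\le\lambda$.*
3. *If $|\ell'(t)|\le\lambda/2$, then $|t|\le\varepsilon/2$, $\ell''(t)\ge c_1\lambda/\varepsilon$, and for all $d$,*
$$(\ell'(t+d)-\ell'(t))\,d\ge c_1\lambda\min\{|d|,d^2/\varepsilon\}.$$

*Proof.* We have $p_\varepsilon=\rho_\varepsilon*p-(\rho_\varepsilon*p)(0)$, and $p$ is $\lambda$-Lipschitz. The function $\lambda|t|-p(t)$ vanishes on $[-\lambda,\lambda]$ and has a nondecreasing $c_a$-Lipschitz derivative. For $t\ge\varepsilon$, $p_\varepsilon'(t)$ averages nonnegative values. These facts give item 1.

Next, $\ell''=2\lambda\rho_\varepsilon$, which gives the upper bounds on $\ell$. It also shows that $\ell'$ is concave on $[0,\infty)$ with $\ell'(\varepsilon)=\lambda$, so $\ell'(t)\ge\lambda\min\{1,t/\varepsilon\}$ there. Hence $\xi t-\ell(t)\le\int_0^\infty(|\xi|-\lambda r/\varepsilon)_+dr$, which proves item 2. Item 3 follows from the same lower bound on $\ell'$ and from $\ell''\ge4c_1\lambda/\varepsilon$ on $[-3\varepsilon/4,3\varepsilon/4]$. ∎

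From now on, time is measured in units of the slow time constant $\eta\epsilon_2$. Put
$$h=\frac1{\eta\Gamma},\qquad M=L+\kappa L^2,\qquad z=\frac{\omega-\kappa Lx}{\Gamma}.$$
Then $h\to0$, $\kappa\le C\Gamma$, and (2) becomes
$$h\ddot x+\dot x=-\nabla f(x)-Mx-\Gamma Lz,\qquad\dot z=Lx.\tag{4}$$
The energy
$$E=\tfrac h2\|\dot x\|^2+f(x)+\tfrac12\langle Mx,x\rangle+\Gamma\langle z,Lx\rangle$$
satisfies $\dot E=-\|\dot x\|^2+\Gamma\|Lx\|^2$. For a locally Lipschitz reference pair $(x^\circ,z^\circ)$, set $\Delta=x-x^\circ$ and
$$V=\tfrac12\|\Delta\|^2+h\langle\dot x,\Delta\rangle+\tfrac\Gamma2\|z-z^\circ\|^2+2hE.$$
Differentiation along (4) gives
$$\begin{aligned}\dot V={}&-\langle\nabla f(x)+Mx+\Gamma Lz,\Delta\rangle-\langle\dot x^\circ,\Delta+h\dot x\rangle\\&+\Gamma\langle z-z^\circ,Lx-\dot z^\circ\rangle-h\|\dot x\|^2+\tfrac2\eta\|Lx\|^2.\end{aligned}\tag{5}$$
We may assume $\Gamma\ge4$, so the last term is at most $\frac12\langle Mx,x\rangle$. Identity (5) will be used with three different references.

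**Lemma 2.** *For fixed $T$, whp $\|x\|^2+\Gamma\|z\|^2\le Cs$ on $[0,T]$. Moreover, $h^2\|\dot x\|^2+h|E|=o(s)$ uniformly on $[0,T]$.*

*Proof.* Since $h\Gamma^2=\kappa$, completing the square gives
$$2hE\ge h^2\|\dot x\|^2-\|z\|^2.\tag{6}$$
Take $x^\circ=z^\circ=0$. Then $V\ge\frac14(\|x\|^2+\Gamma\|z\|^2)$ and $V(0)=h\|b\|^2$. Lemma 1 gives $-\langle\nabla f(x),x\rangle\le\|b\|^2/4$, so (5) yields
$$\dot V\le\tfrac14\|b\|^2-\tfrac\kappa2\|Lx\|^2.$$
As $\|b\|^2\le Cs$ whp, this proves the first claim and $\kappa\int_0^T\|Lx\|^2\le Cs$. Therefore
$$2hE\le h\|b\|^2+\frac2\eta\int_0^T\|Lx\|^2=O(s/\Gamma).$$
The second claim now follows from (6). ∎

The next lemma prices the use of many small spurious coefficients to fit a residual.

**Lemma 3.** *Let $B$ have $n-s$ columns, at most $m$ rows, and i.i.d. $\mathcal N(0,1/m)$ entries. Let $r$ be a vector independent of $B$.*

1. *For fixed $\vartheta\in(0,1)$, there is $w$ with*
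$$\|w\|_1\le(1+o(1))\|r\|\sqrt{\alpha s/\vartheta},\qquad\|w\|^2+\|Bw-r\|^2\le\|r\|^2(n/s)^{\vartheta-1+o(1)}.$$
2. *If $\|r\|^2\le(q^2+o(1))s$ and $q,\tau>0$ are fixed, then*
$$\|\operatorname{soft}_\tau(B^{\mathsf T}r)\|^2\le s\,(n/s)^{1-\alpha\tau^2/q^2+o(1)}.$$

*Proof.* Condition on $r\neq0$. The variables $Z_j=\sqrt m\,(B^{\mathsf T}r)_j/\|r\|$ are i.i.d. standard normal. Thus $I=\{j:Z_j\ge\sqrt{2\vartheta\Lambda}\}$ has size $s(n/s)^{1-\vartheta+o(1)}$. Let $w$ equal $\|r\|\sqrt m/\sum_{j\in I}Z_j$ on $I$ and zero elsewhere. Then
$$\|w\|_1\le\|r\|\sqrt{m/(2\vartheta\Lambda)},\qquad\|w\|^2=\|w\|_1^2/|I|.$$
The component of $Bw$ along $r$ is exactly $r$. Given $(Z_j)$, its orthogonal component is centered Gaussian with expected squared norm at most $\|w\|^2$. This proves item 1.

Item 2 follows from Markov's inequality and the bound $\mathbb E\operatorname{soft}_\tau(\sigma Z_1)^2\le\sigma^2\exp(-\tau^2/2\sigma^2)$, with $\sigma^2=\|r\|^2/m$. ∎

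Define
$$\theta(R)=\min\{1,\lambda\sqrt\beta/R\},\qquad H(R)=\big(\theta(R)-\tfrac12\theta(R)^2\big)R^2.$$
Here $\theta\equiv0$ if $\beta=0$, and $\theta(0)=1$ otherwise. Let
$$f_0(x)=\tfrac12\|\mathcal Ax-b\|^2+\frac1N\sum_i\sum_{j\notin S}\ell(x_{ij}).$$
The following matching bounds show that the network perceives $f_0$ as the Huber function $H$.

**Proposition 1.** *Let $u$ be supported on $S$ and independent of $(A,e)$. Suppose $\|u-x^0\|^2/s+\nu\to R^2$ in probability, and write $\theta=\theta(R)$. For all $\delta,K>0$ there are $w,\psi\in\mathbb R^{Nn}$ with $w_S=0$ and*
$$\|w\|^2+\Gamma\|Lw\|^2+\|\psi\|^2/\Gamma=o(s)\tag{7}$$
*such that, whp,*
$$f_0(\bar u+w)\le(H(R)+\delta)s\tag{8}$$
*and, for every $x$ with $\|x\|^2\le Ks$,*
$$f_0(x)\ge(H(R)-\delta)s+\frac\theta N\langle\bar u-\bar x^0,x-\bar u\rangle-\langle\psi,Lx\rangle.\tag{9}$$
*In the fine case, (8) also holds with $\lambda|\cdot|$ in place of $\ell$.*

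*Proof.* Put $r_i=b_i-A_iu$ and $r=\operatorname{col}(r_i)$. Let $B_i$ and $B$ consist of the columns of $A_i$ and $A$ outside $S$. They are independent of $r$. Apply (F1) to $[A_{i,S},\,e_i/\sqrt{\nu s}]$, omitting the last column if $\nu=0$. Since $s=o(m)$,
$$\|r_i\|^2=(R^2+o(1))\frac sN,\qquad\Big\|A_{i,S}^{\mathsf T}r_i-\frac{(x^0-u)_S}N\Big\|=o(\sqrt s).\tag{10}$$

**Upper bound.** In the coarse case, give every agent $w_i=B^{\mathsf T}(BB^{\mathsf T})^{-1}r$. The residual vanishes, and (F1) gives $\|w\|^2=O(sm/n)$. By Lemma 1, the penalty is $O(sm/(n\varepsilon))=o(s)$.

In the fine case, take $w=0$ if $\theta=1$. Otherwise $\theta R=\lambda\sqrt\beta$, and we apply item 1 of Lemma 3 in one of two ways.

- If $N(1-\gamma)\le1$, apply it to $(B,(1-\theta)r)$ with $\vartheta$ close to $1$, and give every agent the same vector. Then $Lw=0$, and the $\ell_1$ penalty is at most $\lambda(1-\theta)Rs\sqrt{\alpha/\vartheta}+o(s)$.
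- If $N(1-\gamma)>1$, apply it separately to each $(B_i,(1-\theta)r_i)$, with $\vartheta$ slightly below $1-\gamma$. Then $\Gamma\|w\|^2=o(s)$, and the $\ell_1$ penalty is at most $\lambda(1-\theta)Rs\sqrt{\alpha/(N\vartheta)}+o(s)$.

In both cases the penalty bound can be made arbitrarily close to $\theta(1-\theta)R^2s$. The squared loss is $\frac12\theta^2R^2s+o(s)$. Their sum gives (8).

**Lower bound.** If $\theta R=0$, then (9) holds with $\psi=0$ because $f_0\ge0$. Otherwise, fix a small $\iota>0$ and put $\theta'=(1-\iota)\theta$ and $g_i=\theta'B_i^{\mathsf T}r_i$. Apply $\frac12\|v\|^2\ge\theta'\langle r,v\rangle-\frac12\theta'^2\|r\|^2$ to $v=b-\mathcal Ax$. By (10),
$$\tfrac12\|\mathcal Ax-b\|^2\ge\big(\theta'-\tfrac12\theta'^2\big)R^2s+\frac{\theta'}N\langle\bar u-\bar x^0,x-\bar u\rangle-\langle g,x_{S^c}\rangle-o(s).\tag{11}$$

Let $\sigma=\sum_ig_i=\theta'B^{\mathsf T}r$ and $\tau=(1-\iota/2)\lambda/N$. We have $\theta'R<\lambda\sqrt\alpha$ and
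$$\frac{\alpha\tau^2}{\theta'^2R^2/N}>\frac{\alpha}{N\beta}\ge1-\gamma.$$
Item 2 of Lemma 3 therefore gives
$$\|\operatorname{soft}_\lambda(\sigma)\|^2=o(s),\qquad\|\operatorname{soft}_\tau(g)\|^2=o(\Gamma s).\tag{12}$$

Write $g=g^{(1)}+g^{(2)}+g^{(3)}$ as follows. If $\max_i|g_{ij}|>\lambda/N$, set
$$g^{(2)}_{ij}=g_{ij}-\sigma_j/N,\qquad g^{(3)}_{ij}=\operatorname{soft}_\lambda(\sigma_j)/N.$$
For the other $j$, set both to zero. The three parts are handled separately.

- We have $\|g^{(1)}\|_\infty\le\lambda/N$, and $\|g^{(1)}\|^2\le\|g\|^2=O(sn/m)$ by (F1). Item 2 of Lemma 1 gives $\langle g^{(1)},x_{S^c}\rangle\le\frac1N\sum_{i,\,j\notin S}\ell(x_{ij})+O(\varepsilon sn/m)$. The last term is $o(s)$.
- The vector $g^{(2)}$ sums to zero over the agents, and $\|g^{(2)}\|^2\le4N\iota^{-2}\|\operatorname{soft}_\tau(g)\|^2$. By connectivity and (12), $g^{(2)}=L\psi$ with $\psi_S=0$ and $\|\psi\|^2=o(\Gamma s)$.
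- By (12), $\langle g^{(3)},x_{S^c}\rangle=o(s)$.

Insert these estimates in (11). Replacing $\theta'$ by $\theta$ costs at most $C\iota s$, so a small $\iota$ gives (9). ∎

**Remark 1.** The vector $w$ is negligible in Euclidean norm, yet it absorbs a fixed share of the residual. When $\gamma<1-1/N$, each agent can spread its own $w_i$ so thinly that the consensus terms do not detect the disagreement. Fitting the data privately is then cheaper than fitting them jointly, and the force that pulls the agents toward $x^0$ is weakened. This is the source of the factor $N(1-\gamma)$.

## IV. Convergence Analysis

The limit of the network is the self-consistent inclusion
$$\begin{gathered}N\,\partial_tY(t,\xi)\in\theta(R(t))\,(\xi-Y(t,\xi))-\partial p(Y(t,\xi)),\qquad Y(0,\xi)=0,\\R(t)^2=D(t)+\nu,\qquad D(t)=\mathbb E\,(X-Y(t,X))^2.\end{gathered}\tag{13}$$
Here $\partial p(0)=[-\lambda,\lambda]$, and $\partial p=\{p'\}$ elsewhere.

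In $L^2\times\mathbb R$, the vector $\theta(R)(X-Y,\sqrt\nu)$ is the projection of $(X-Y,\sqrt\nu)$ onto a ball. It is therefore Lipschitz in $Y$, and (F2) shows that (13) has a unique solution in $L^2$. Given $R(\cdot)$, (F2) also defines $Y(\cdot,\xi)$ uniquely for every real $\xi$. This function stays between $0$ and $\xi$, and $|\partial_tY|\le|\xi|+\lambda$.

**Theorem 1.** *Assume (C1)–(C3), and let $y_j(t)=Y(t,x^0_j)$. For every fixed $T$,*
$$\sup_{t\le T}\Big(\max_i\|x_i(t)-y(t)\|^2+\Gamma\|z(t)\|^2\Big)=o(s).$$
*In particular, $\|x_i(t)-x^0\|^2/s\to D(t)$ in probability, uniformly on $[0,T]$.*

*Proof.* Put $U=\frac12\|x-\bar y\|^2+\frac\Gamma2\|z\|^2$. Fix $\delta\in(0,1)$ and let $t_k=k\delta$. Constants below do not depend on $\delta$. Whp $\|\dot y\|\le C\sqrt s$ at almost all times.

By the law of large numbers, Proposition 1 applies to $u=y(t_k)$ and $R=R(t_k)$, with $K$ taken from Lemma 2. Let $w^k,\psi^k$ be the resulting vectors. On $[t_k,t_{k+1}]$ use the reference
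$$x^\circ=\bar y(t)+w^k,\qquad z^\circ=0.$$
Lemma 2 and (7) give $V=U+o(s)$.

Three groups of terms in (5) are bounded above by $o(s)$:
$$\begin{aligned}-\langle Mx,\Delta\rangle+\tfrac2\eta\|Lx\|^2&\le\tfrac12\langle Mw^k,w^k\rangle,\\-\Gamma\langle Lz,\Delta\rangle+\Gamma\langle z,Lx\rangle&=\Gamma\langle z,Lw^k\rangle,\\-h\langle\dot x^\circ,\dot x\rangle-h\|\dot x\|^2&\le\tfrac h4\|\dot x^\circ\|^2.\end{aligned}$$
Since $f+\frac12\|\cdot\|^2$ is convex and $\langle\dot{\bar y},w^k\rangle=0$, it follows that
$$\dot V\le f(x^\circ)-f(x)-\langle\dot{\bar y},x-\bar y\rangle+CU+o(s).\tag{14}$$

By (8), the bound $\|A_S\|\le2$, and $\|y(t)-y(t_k)\|\le C\delta\sqrt s$,
$$f(x^\circ)\le H(R(t_k))s+P(y)+C\delta s.\tag{15}$$
For the opposite bound, Lemma 1 gives
$$f(x)\ge f_0(x)-\tfrac12\|x_{S^c}\|^2+\frac1N\sum_iP(x_{i,S})-o(s).$$
By (13), $\theta(R(t))(x^0-y)-N\dot y$ is a subgradient of $P$ at $y$. Weak convexity yields
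$$\frac1N\sum_iP(x_{i,S})\ge P(y)+\Big\langle\frac{\theta(R(t))}N(\bar x^0-\bar y)-\dot{\bar y},\,x-\bar y\Big\rangle-CU.$$
In the linear term of (9), we may replace $y(t_k)$ and $R(t_k)$ by $y(t)$ and $R(t)$ at a cost of $C\delta s$. On adding (9) to the last display, the terms containing $\theta$ cancel. Hence
$$f(x)\ge H(R(t_k))s+P(y)-\langle\dot{\bar y},x-\bar y\rangle-\langle\psi^k,Lx\rangle-CU-C\delta s.\tag{16}$$

Combining (14)–(16) and using $Lx=\dot z$ gives
$$\dot V\le CU+\langle\psi^k,\dot z\rangle+C\delta s.$$
The middle term integrates to $\langle\psi^k,z(t)-z(t_k)\rangle$, which is $o(s)$ by (7) and Lemma 2. Summing over the finitely many intervals, we obtain whp
$$U(t)\le C\int_0^tU+C\delta s\qquad(t\le T).$$
Gronwall's inequality gives $\sup_{t\le T}U\le C\delta s$, and $\delta$ is arbitrary. The last assertion follows from the law of large numbers and the Lipschitz bound on $y$. ∎

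The long-time behavior of (13) is decided by the sign of $\beta-\alpha_X$.

**Theorem 2.** *Assume (C1)–(C3).*

1. *If $\beta<\alpha_X$, there is $d>0$, depending only on $\beta$ and the law of $X$, with the following property. For all $\lambda,a,\nu$ and every fixed $T$, whp*
$$\|x_i(t)-x^0\|^2\ge ds\qquad\text{for all }i\text{ and all }t\le T.$$
2. *If $\beta>\alpha_X$, there is $K=K(a,\beta,\alpha_X)$ such that, for all $\lambda$ and $\nu$,*
$$\limsup_{t\to\infty}D(t)\le\mathbb E\big[X^2;\,|X|\le K(\lambda+\sqrt\nu)\big].$$
*Thus, when $\nu=0$, any prescribed relative accuracy is reached whp with $\lambda$ and $T$ independent of $n$.*

*Proof.* **Failure.** If $\beta=0$, then $Y\equiv0$. Otherwise, choose $r>0$ with
$$d_0:=\mathbb E[X^2;|X|\le r]>\beta r^2.$$
Initially $R^2\ge d_0$. As long as $R^2\ge\beta r^2$, every $|\xi|\le r$ satisfies $\theta(R)|\xi|\le\lambda$, so $Y(t,\xi)=0$ by uniqueness. This forces $R^2\ge D\ge d_0>\beta r^2$. By continuity, $D\ge d_0$ at all times. Theorem 1 gives the claim with $d=d_0/2$.

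**Success.** Put $\tau(t)=\lambda/\theta(R(t))=\max\{\lambda,R(t)/\sqrt\beta\}$. This function is bounded, so $\tau_\infty=\limsup_{t\to\infty}\tau(t)$ is finite. Let $\xi>\tau_\infty+a\lambda$. For large $t$, whenever $Y\le a\lambda$,
$$N\,\partial_tY\ge\lambda\Big(\frac{\xi-a\lambda}{\tau(t)}-1\Big),$$
and the right side is bounded below by a positive constant. Thus $Y$ passes $a\lambda$. Afterwards $N\partial_tY=\theta(R)(\xi-Y)$, so $Y\to\xi$. Negative $\xi$ are symmetric.

Since $|\xi-Y|\le|\xi|$ always, dominated convergence gives
$$\limsup_{t\to\infty}D(t)\le\mathbb E[X^2;|X|\le\tau_\infty+a\lambda]\le\alpha_X(\tau_\infty+a\lambda)^2.$$
Hence either $\tau_\infty=\lambda$ or $\sqrt\beta\,\tau_\infty\le\sqrt{\alpha_X}(\tau_\infty+a\lambda)+\sqrt\nu$. In both cases $\tau_\infty+a\lambda\le K(\lambda+\sqrt\nu)$. ∎

**Remark 2.** For fine mollification, the equation $\beta=\alpha_X$ is asymptotically the equation $m=m^*$. If $\gamma=0$, each agent needs as many measurements as it would need alone. If $\gamma\ge1-1/N$, the network performs as a single machine holding all the data. For $\alpha_X<\alpha<N\alpha_X$, the critical fast time constant is
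$$\epsilon_1=\eta\epsilon_2\,(n/s)^{-1+\alpha/(N\alpha_X)+o(1)}$$
on every fixed connected graph. For coarse mollification, $D(t)\equiv\mathbb EX^2$ whatever the value of $\alpha$.

For the static estimator studied in [14], the same obstruction involves no time horizon.

**Corollary 1.** *Assume (C1) with $\nu=0$. Let $\Gamma\to\infty$ with $(\log\Gamma)/\Lambda\to\gamma$, and suppose $\alpha<\max\{1,N(1-\gamma)\}$. There is $d>0$ such that, for each fixed $\lambda>0$, whp every minimizer of*
$$\tfrac12\|\mathcal Ax-b\|^2+\tfrac\lambda N\|x\|_1+\Gamma\langle x,Lx\rangle$$
*satisfies $\max_i\|x_i-x^0\|^2\ge ds$.*

*Proof.* Take $\beta$ as in the fine case, so that $\beta<1$. Choose $t>0$ with $c:=\frac t2(\mathbb P(|X|>t)-\sqrt\beta)>0$, and let $u=\operatorname{soft}_t(x^0)$. Then $R\le t$, $H(R)\le\lambda\sqrt\beta\,t$, and
$$\|u\|_1\le\|x^0\|_1-st\,\mathbb P(|X|>t)+o(s).$$
By (7), (8) and $\langle w,Lw\rangle\le C\|Lw\|^2$, the minimum is whp at most $\lambda(\|x^0\|_1-cs)$. Some agent therefore has $\|x_i\|_1\le\|x^0\|_1-cs$. For that agent $\|(x_i-x^0)_S\|_1\ge cs$, and Cauchy–Schwarz gives the claim with $d=c^2$. ∎

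Thus, for $1<\alpha<N$, a consensus weight of at least $(n/s)^{1-\alpha/N-o(1)}$ is necessary, although centralized $\ell_1$ minimization succeeds there.

## V. Global Optimization Without an Outer Search

Theorem 1 sends $n\to\infty$ on a fixed horizon. We now fix a large $n$ and send $t\to\infty$. The mollification is assumed to satisfy

**(C4)** $\varepsilon\le(s/n)^3$.

This makes it fine and gives $n\varepsilon=o(s)$.

**Theorem 3.** *Assume (C1), (C2), (C4) and $\beta>\alpha_X$. There are $\lambda_0,c_0>0$ such that the following statements hold whenever $\lambda\le\lambda_0$ and $\nu\le c_0\lambda^2$.*

1. *Whp, $F_\varepsilon$ has a unique global minimizer $x^*$, and every global minimizer of (1) lies within $C\sqrt{n\varepsilon}$ of it.*
2. *Whp, $\lim_{t\to\infty}x_i(t)=x^*$ for every agent $i$.*
3. *For each $\delta'>0$ there is $T'$, independent of $n$, such that whp $\sup_{t\ge T'}\max_i\|x_i(t)-x^*\|^2\le\delta's$.*
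4. *If $\nu=0$ and $|X|\ge(a+1)\lambda$ almost surely, then whp $x^*=x^0$, and $x^0$ is the unique global minimizer of (1).*

Three lemmas prepare the proof. Their constants do not depend on $\lambda$ or $\nu$. The first holds for every $\alpha>0$, however small.

**Lemma 4.** *For $\iota\in(0,1)$, put $k=\lfloor\alpha\iota^2s/4\rfloor$. Whp, for all $J\supset S$ with $|J\setminus S|\le k$ and all $v\in\mathbb R^n$,*
$$\big|\|Av\|-\|v\|\big|\le\iota\|v\|+C\|v_{J^c}\|_1/\sqrt s.\tag{17}$$
*Moreover, for every $K$ there is $c_K>0$ such that whp $\|Av\|\ge c_K\|v\|$ for all $Ks$-sparse $v$.*

*Proof.* There are at most $\exp((\alpha\iota^2/2+o(1))s\Lambda)$ sets $I$ of size $2k$. For each, (F1) places the singular values of $A_{S\cup I}$ in $[1-\iota,1+\iota]$, except with probability $\exp(-(\alpha\iota^2-o(1))s\Lambda)$. Whp this holds for all $I$.

As in [19], split $J^c$ into blocks of size $k$ in decreasing order of $|v_j|$. The norms of all blocks after the first sum to at most $\|v_{J^c}\|_1/\sqrt k$. Apply the singular-value bounds to $J$ joined with the first block, and to each later block. This gives (17).

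By (17) with $J=S$, we have $\|Av\|\le C_K\|v\|$ for $Ks$-sparse $v$. For fixed $t>0$, take a $t$-net of the unit sphere of each coordinate subspace of dimension $\lfloor Ks\rfloor$. Together the nets have at most $\exp((K/(2\alpha)+o(1))m)$ points. For a unit vector, the chi-square Chernoff bound gives $\mathbb P(\|Av\|\le r)\le(2r)^m$. If $t$ is small, whp every net point therefore has $\|Av\|>(C_K+1)t$. We may then take $c_K=t$. ∎

The second lemma locates all nearly optimal points.

**Lemma 5.** *For every $\delta>0$ there are $\lambda_0,c_0\in(0,1]$ with the following property. If $\lambda\le\lambda_0$ and $\nu\le c_0\lambda^2$, then whp every $v$ with $F(v)\le F(x^0)+c_0\lambda^2s$ satisfies*
$$\|v-x^0\|^2+\|Av-b\|^2+P(v_{S^c})\le\delta\lambda^2s.$$

*Proof.* Whp $\|e\|^2\le2c_0\lambda^2s$, so $F(v)\le(p_\infty+2c_0\lambda^2)s$. In particular,
$$Q:=\tfrac12\|Av-b\|^2+P(v_{S^c})\le C\lambda^2s.$$
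Let $w$ consist of the entries of $v$ outside $S$ with modulus at most $\lambda$. Then $\|w\|^2\le\lambda\|w\|_1\le Q$, and (17) gives $\|Aw\|^2\le CQ$. The vector $v-x^0-w$ has at most $s+Q/\lambda^2\le Cs$ nonzero entries. The second part of Lemma 4 yields
$$\|v-x^0\|^2\le C(Q+c_0\lambda^2s)\le C\lambda^2s.\tag{18}$$

Let $s_0$ count the $j\in S$ with $|v_j|<a\lambda$. Each such $j$ has $|x^0_j|\le a\lambda+\sqrt\lambda$ or $|v_j-x^0_j|>\sqrt\lambda$. By (18),
$$s_0/s\le\mathbb P(|X|\le a\lambda+\sqrt\lambda)+C\lambda+o(1).$$
This is arbitrarily small when $\lambda_0$ is small. The other $s-s_0$ coordinates of $S$ each contribute $p_\infty$ to $F(v)$, so $Q\le s_0p_\infty+2c_0\lambda^2s$. Inserting this in the first inequality of (18) finishes the proof. ∎

The third lemma gives curvature for the network, although no single agent need have it. From now on fix $\iota=(1-c_a)/10$ and the corresponding $k$.

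**Lemma 6.** *There are $\delta_0,c_2,C>0$ such that the following holds whp. Let $J\supset S$ satisfy $|J\setminus S|\le k$, and suppose $|\ell'(x^\circ_{ij})|\le\lambda/2$ for all $i$ and all $j\notin J$. Then*
$$\langle\nabla f(x^\circ+\Delta)-\nabla f(x^\circ),\Delta\rangle+C\|L\Delta\|^2\ge c_2\|\Delta\|^2\qquad\text{if }\|\Delta\|\le\delta_0\lambda\sqrt s.$$

*Proof.* Put $W=\sum_{i,\,j\notin J}\min\{|\Delta_{ij}|,\Delta_{ij}^2/\varepsilon\}$. By Lemma 1, the inner product is at least
$$\|\mathcal A\Delta\|^2-\frac{c_a}N\|\Delta\|^2+\frac{c_1\lambda}NW.$$
If $c_1\lambda W\ge\|\Delta\|^2$, the claim follows. Otherwise,
$$\|\Delta_{J^c}\|_1\le W+\sqrt{Nn\varepsilon W}\le(\delta_0/c_1+o(1))\sqrt s\,\|\Delta\|.$$
Let $v$ be the mean of the $\Delta_i$. Then $\|\Delta-\bar v\|\le C\|L\Delta\|$ and
$$\|\mathcal A\Delta\|\ge\|Av\|-\sum_i\|A(\Delta_i-v)\|.$$
Apply (17) to each term. For small $\delta_0$,
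$$\|\mathcal A\Delta\|+C\|L\Delta\|\ge(1-2\iota)\|\Delta\|/\sqrt N.$$
Young's inequality gives $\|\mathcal A\Delta\|^2+C\|L\Delta\|^2\ge(1-5\iota)\|\Delta\|^2/N$. The claim holds with $c_2=(1-c_a)/(2N)$. ∎

*Proof of Theorem 3.* Fix $\delta>0$ with
$$9N\delta\le\delta_0^2,\qquad(2+16N^4)\delta\le\alpha\iota^2/8.$$
Take $\lambda_0,c_0$ from Lemma 5. By Theorem 2, $\limsup_tD(t)\le4K^2\lambda^2\,\mathbb P(|X|\le2K\lambda)$. After decreasing $\lambda_0$, there is thus a fixed $T$ with $D(T)<\delta\lambda^2$. From here on, constants may depend on $\lambda$.

**Step 1: The global minimizer.** Since $|F_\varepsilon-F|\le2\lambda n\varepsilon=o(s)$, Lemma 5 bounds the sublevel sets of $F$ and $F_\varepsilon$ through $x^0$. Both functions therefore have global minimizers, and all of these obey the bound in Lemma 5.

Let $x^*$ minimize $F_\varepsilon$, and put $g_i=A_i^{\mathsf T}(b_i-A_ix^*)$. Stationarity reads $\sum_ig_{ij}=p_\varepsilon'(x^*_j)$. Define
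$$J=S\cup\{j:|x^*_j|>\lambda/2\}\cup\{j:\max_i|g_{ij}|>\lambda/(2N^2)\}.$$
The second set has at most $2\delta s$ elements outside $S$. Whenever $|I\setminus S|\le k$, Lemma 4 gives
$$\|g_I\|^2\le\|A_I\|^2\|Ax^*-b\|^2\le4\delta\lambda^2s.$$
So the third set cannot contain $k$ elements, and it then has at most $16N^4\delta s$. Consequently $|J\setminus S|\le k$ and $\|g_J\|^2\le Cs$. For $j\notin J$, we have $|\ell'(x^*_j)|=|\sum_ig_{ij}|\le\lambda/2$.

Apply Lemma 6 with $x^\circ=\bar x^*$ to consensus directions, and integrate along segments. For $\|v-x^*\|\le\delta_0\lambda\sqrt{s/N}$,
$$\langle\nabla F_\varepsilon(v),v-x^*\rangle\ge c_2\|v-x^*\|^2,\qquad F_\varepsilon(v)-F_\varepsilon(x^*)\ge\tfrac{c_2}2\|v-x^*\|^2.\tag{19}$$
This ball contains $x^0$ and all global minimizers of $F$ and $F_\varepsilon$. A minimizer $v$ of $F$ has $F_\varepsilon(v)-F_\varepsilon(x^*)\le4\lambda n\varepsilon$. Item 1 follows.

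Under the hypotheses of item 4, $\nabla F_\varepsilon(x^0)=0$, so (19) gives $x^*=x^0$. The events used in this step do not involve $\varepsilon$, so item 1 holds for all smaller $\varepsilon$ at once. Letting $\varepsilon\downarrow0$ proves item 4.

**Step 2: A moving reference.** The equilibrium multiplier may be very far from its initial value, so we let the reference relax toward it. We construct $(x^\circ,z^\circ)$ on $[0,\infty)$ with
$$\dot z^\circ=Lx^\circ,\qquad\Gamma Lz^\circ=g-p_\varepsilon'(x^\circ)/N.\tag{20}$$
Writing $\zeta=x^\circ-\bar x^*$, it will also satisfy:

- (a) $\zeta_J=0$, and $|\ell'(x^\circ_{ij})|\le\lambda/2$ for $j\notin J$;
- (b) $\int_0^\infty\chi\,dt=o(s)$, where $\chi=\|\dot x^\circ\|^2+\|\zeta\|^2+\|(\mathcal A^{\mathsf T}\mathcal A+M)\zeta\|^2$;
- (c) $\Gamma\|z^\circ\|^2=o(s)$ uniformly on bounded time intervals.

If $\Gamma\ge n/s$, take $x^\circ=\bar x^*$. The right side of the second equation in (20) is then $g$ minus its mean over the agents. The constant minimum-norm solution satisfies
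$$\Gamma\|z^\circ\|^2\le C\|g\|^2/\Gamma\le Csn/(m\Gamma)=o(s).$$

If $\Gamma<n/s$, use this constant choice on $J$ only, where it gives $\Gamma\|z^\circ_J\|^2\le Cs/\Gamma$. For $j\notin J$, define the columns $x^\circ_{\cdot j}\in(-\varepsilon,\varepsilon)^N$ and $z^\circ_{\cdot j}\in\mathbb R^N$ by
$$\xi_{\cdot j}:=\ell'(x^\circ_{\cdot j})=N(g_{\cdot j}-\Gamma Lz^\circ_{\cdot j}),\qquad\dot z^\circ_{\cdot j}=Lx^\circ_{\cdot j},\qquad z^\circ_{\cdot j}(0)=0.$$
This is an ordinary differential equation, because $\ell'$ maps $(-\varepsilon,\varepsilon)$ diffeomorphically onto $(-\lambda,\lambda)$.

Let $\Phi(r)=\int_0^r(\ell')^{-1}$, an even and strictly convex function. Then
$$\frac{d}{dt}\sum_i\Phi(\xi_{ij})=-N\Gamma\|Lx^\circ_{\cdot j}\|^2.$$
The initial sum is at most $N\Phi(\lambda/(2N))\le\Phi(\lambda/2)\le\lambda\varepsilon$. Hence $|\xi_{ij}|\le\lambda/2$ at all times, the solution is global, and (a) holds. Also,
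$$\int_0^\infty\|Lx^\circ\|^2dt\le Cn\varepsilon/\Gamma.\tag{21}$$
Property (c) follows from (21) by Cauchy–Schwarz.

The mean of $\xi_{ij}$ over $i$ equals $\ell'(x^*_j)$. Thus $x^*_j$ lies between the smallest and largest $x^\circ_{ij}$, and $\|\zeta\|\le C\|Lx^\circ\|$. Lemma 1 gives $\|\dot x^\circ\|\le C\varepsilon\Gamma\|Lx^\circ\|\le C\|Lx^\circ\|$. Finally, $\|\mathcal A^{\mathsf T}\mathcal A+M\|\le Cn/s$ whp. By (21) and (C4),
$$\int_0^\infty\chi\,dt\le C(n/s)^2n\varepsilon/\Gamma\le Cs/\Gamma,$$
which proves (b).

**Step 3: Lyapunov estimates.** Use this reference in $V$, and suppose $\|\Delta\|\le\delta_0\lambda\sqrt s$. By (20), $\nabla f(x^\circ)+\Gamma Lz^\circ=\mathcal A^{\mathsf T}\mathcal A\zeta$. Identity (5) becomes
$$\begin{aligned}\dot V={}&-\langle\nabla f(x)-\nabla f(x^\circ),\Delta\rangle-\langle M\Delta,\Delta\rangle-\langle(\mathcal A^{\mathsf T}\mathcal A+M)\zeta+\dot x^\circ,\Delta\rangle\\&-h\langle\dot x^\circ,\dot x\rangle-h\|\dot x\|^2+\tfrac2\eta\|L\Delta+L\zeta\|^2.\end{aligned}$$
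Since $\kappa\to\infty$, Lemma 6 and Young's inequality give
$$\dot V\le-\tfrac{c_2}2\|\Delta\|^2-\tfrac h2\|\dot x\|^2+C\chi.\tag{22}$$

To bound $V$ from below, note that (a) gives $\|\zeta\|^2\le Nn\varepsilon^2=o(s)$, so $\|x\|^2\le Cs$. Moreover,
$$2hE\ge h^2\|\dot x\|^2+2h\big[f(x)+\langle\Gamma Lz^\circ,x\rangle\big]+\tfrac2\eta\langle z-z^\circ,Lx\rangle.$$
By (20), $\Gamma Lz^\circ$ has norm at most $C\sqrt s$ on $J$, and its entries outside $J$ have modulus at most $\lambda/N$. Items 1 and 2 of Lemma 1 therefore bound the bracket below by $-Cs$. The last term, added to $\frac\Gamma2\|z-z^\circ\|^2$, is at least $-Cs/\Gamma$. Consequently,
$$V\ge\tfrac14\|\Delta\|^2-o(s),\tag{23}$$
uniformly over all times at which $\|\Delta\|\le\delta_0\lambda\sqrt s$. On bounded time intervals, Lemma 2, Theorem 1 and (c) also give
$$V=\tfrac12\|\Delta\|^2+o(s).\tag{24}$$

**Step 4: Capture and convergence.** Theorem 1 and Lemma 5 give $\|\Delta(T)\|^2\le4N\delta\lambda^2s+o(s)$. Until $\|\Delta\|$ reaches $\delta_0\lambda\sqrt s$, relations (22)–(24) and (b) imply
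$$\|\Delta(t)\|^2\le8N\delta\lambda^2s+o(s)<\delta_0^2\lambda^2s.$$
Whp that radius is therefore never reached after time $T$. Integrating (22) yields
$$\int_T^\infty\big(\|\Delta\|^2+h\|\dot x\|^2\big)dt\le Cs.\tag{25}$$
By (25) and (b), both $x-\bar x^*$ and its derivative are square integrable on $[T,\infty)$. Hence $x\to\bar x^*$, which proves item 2.

By (25), some $t_1\in[T,T']$ with $T'=T+4C/\delta'$ has $\|\Delta(t_1)\|^2\le\delta's/4$. Applying (22)–(24) from $t_1$ gives $\|\Delta(t)\|^2\le\delta's/2+o(s)$ for all $t\ge t_1$. This proves item 3. ∎

**Remark 3.** In this regime the six-dimensional search of [1] can be replaced by a rule. Take any $a>2$, a small $\lambda$, $\varepsilon\le(s/n)^3$, $\eta=1$, and $\epsilon_2/\epsilon_1\to\infty$ with $\epsilon_2/\epsilon_1\ge(n/s)^{1-1/N}$. By Theorem 2, no choice allowed by (C2)–(C3) has a lower threshold.

## VI. Numerical Examples

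Table I evaluates the critical value of $\alpha=m/(2s\log(n/s))$ for $N=5$, the network size used in [1]. Centralized $\ell_1$ minimization has critical value $1$ in every row.

**Table I.** Critical $\alpha$ for five agents.

| Law of $X$ | $\gamma=0$ | $\gamma=1/2$ | $\gamma\ge4/5$ |
|---|---|---|---|
| $\pm1$ | 5 | 2.5 | 1 |
| Uniform on $[-1,1]$ | 1.667 | 0.833 | 0.333 |
| $\mathcal N(0,1)$ | 1.070 | 0.535 | 0.214 |
| Log-uniform on $[1,100]$ | 0.543 | 0.271 | 0.109 |

For the log-uniform law on $[1,Q]$, direct integration gives
$$\alpha_X=\frac{1-Q^{-2}}{2\log Q}.$$
This tends to zero as $Q\to\infty$, and item 4 of Theorem 3 applies. For such signals, the network exactly recovers the global SCAD minimizer from an arbitrarily small fraction of the measurements that $\ell_1$ minimization needs.

The table entries are evaluations of (3), not simulations. The limit requires $\log(n/s)\to\infty$, so they are not predictions for the small instances tested in [1].

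## VII. Conclusion

The cold-start trajectory of the distributed SCAD network was reduced to a scalar inclusion governed by one effective sampling ratio. This gave a sharp law relating samples, agents and time-scale separation, and a sharp scale for the mollification. Above the threshold, the network was proved to converge to the global minimizer.

The analysis assumes Gaussian designs, a fixed graph and an even partition of the data. The dynamical converse covers horizons that do not grow with $n$, and it does not apply to other architectures such as gradient tracking. Below the threshold the recovery time must diverge with $n$. How fast it diverges remains open.
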